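\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage{hyperref}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\tS}{\tilde{\Sigma}}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Learning Curves for Feature-Subsampled Ridge Ensembles\\ from One Leave-One-Out Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ruben and Pehlevan gave a formula for the generalization error of a noisy ensemble of ridge regressors, each of which sees its own linear projection of the features. They derived it with replicas and, for bounded spectra, also from a theorem proved by approximate message passing. Here, we give a short direct proof. After a change of coordinates, the whole formula says that the product of two normalized resolvents has expectation close to a multiple of the identity. We prove this by using one leave-one-out identity twice. The proof needs no bound on the covariance spectra, so it covers equicorrelated data. It gives an error of order $P^{-1/2}$ with $P$ training examples.
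\end{abstract}

\section{Introduction}

The members of a feature-subsampled ensemble see different features but are trained on the same examples. Their errors are therefore correlated, and these correlations decide how much is gained by averaging. The main result of Ruben and Pehlevan \cite[Proposition 1]{RP} computes them for ridge regression on Gaussian data, with arbitrary linear masks and with label, feature and readout noise. Their replica derivation is not rigorous. Their second derivation adapts a theorem of Loureiro et al.\ \cite{Loureiro} and assumes bounded spectra. That assumption fails for equicorrelated data, the model in which most of \cite{RP} is set.

Here, we prove the formula without that assumption. In section \ref{MainSection} we state it and reduce it to a statement about a white Wishart matrix. In section \ref{LOOSection} we write down a leave-one-out identity and take its trace. In section \ref{OverlapSection} we take the expectation of the same identity against a second ensemble member, which finishes the proof.

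Our contributions are as follows:
\begin{itemize}[itemsep=0pt,leftmargin=*]
\item We reduce every term of the error, diagonal or off-diagonal, signal or noise, to the single statement $\E[U_2^\top U_1]\approx I/(1-\gamma)$.
\item We prove that statement from the Sherman--Morrison formula and the moments of Gaussian quadratic forms. Unbounded spectra require, in addition, two standard bounds on extreme singular values. No limit theorem or deterministic equivalent is taken from elsewhere.
\item We obtain a finite-sample error bound whose constant does not depend on the dimension. An appendix, not needed for the main result, extends it to the ridgeless limit.
\end{itemize}

\noindent\textbf{Related works:} The closest rigorous result is that of \cite{Loureiro}, which treats general convex losses through the state evolution of approximate message passing. To specialize it, \cite{RP} pads the features, handles readout noise separately in the diagonal and off-diagonal terms, and solves a system of matrix fixed-point equations. Other exact results on ensembles concern least squares on feature subsets \cite{LeJeune,Ando}, ridge regression on feature groups under further assumptions \cite{Didisheim}, and asymptotically free sketches \cite{Patil}. For a single predictor, the risk is known from \cite{Dobriban,Hastie}, and dimension-free relative error bounds appear in \cite{Cheng,Misiakiewicz}.

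Our technique is the leave-one-out method of Silverstein and Bai \cite{SB}, applied to products of resolvents as in \cite{Louart,Schroder,Stark}. The closest of these proofs is that of Schr\"oder et al.\ \cite{Schroder}, which covers one ensemble member with bounded spectra. It proves concentration of resolvent traces, then an anisotropic Marchenko--Pastur law through the stability of its fixed-point equation, and then an equivalent for each term of the risk. Stark and D\"ornemann \cite{Stark} reduce two resolvents to one by the resolvent identity, which requires that both be resolvents of the same matrix. Both papers allow non-Gaussian data, and we do not. Two further ideas are borrowed: treating noise as an unlearnable component of the target \cite{Canatar,Simon}, and splitting off the top of the spectrum \cite{Bartlett}.

What we add is a normalization in which most of the usual steps disappear. There is no bias--variance decomposition, no separate concentration theorem for traces, and no differentiation of a resolvent. Stability of the fixed point becomes the positivity of one trace, and the mean of one resolvent is a special case of the calculation for two.

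\section{Learning Curves from a Wishart Identity}\label{MainSection}

Throughout, $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ the operator norm and $\|\cdot\|_F$ the Frobenius norm.

\subsection{Problem Setup}\label{Setup}

We use the model and notation of \cite{RP}. Each of $P$ independent examples consists of features $\psi^\mu\sim\cN(0,\Sigma_s)$ in $\R^M$, feature noise $\sigma^\mu\sim\cN(0,\Sigma_0)$, label noise $\epsilon^\mu\sim\cN(0,\zeta^2)$ and readout noises $\xi_r^\mu\sim\cN(0,\eta_r^2)$, $r=1,\dots,k$. All of these are independent, and together they form the dataset $\cD$. The label is $y^\mu=w^{*\top}\psi^\mu/\sqrt M+\epsilon^\mu$ for a fixed $w^*\in\R^M$. Readout $r$ has a fixed mask $A_r\in\R^{N_r\times M}$ and a ridge $\lambda_r>0$, and learns
\begin{equation}\label{ridge}
\hat w_r=\argmin_{w\in\R^{N_r}}\ \sum_{\mu=1}^P\Big(\frac{w^\top A_r(\psi^\mu+\sigma^\mu)}{\sqrt{N_r}}+\xi_r^\mu-y^\mu\Big)^2+\lambda_r|w|^2 .
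\end{equation}
Put $\alpha=P/M$, $\nu_{rr}=N_r/M$ and $b_r=A_r^\top\hat w_r/\sqrt{\nu_{rr}}$. The generalization error of the averaged prediction is $E_g=k^{-2}\sum_{r,r'}E_{rr'}$, where
\begin{equation}\label{Err}
E_{rr'}=\frac1M\Big[(b_r-w^*)^\top\Sigma_s(b_{r'}-w^*)+b_r^\top\Sigma_0b_{r'}\Big]+\delta_{rr'}\eta_r^2 .
\end{equation}

\subsection{Main Result}

\begin{proposition}\label{Main}
In the setting of section \ref{Setup}, let
\begin{equation}
\tS_{rr'}=\frac{A_r(\Sigma_s+\Sigma_0)A_{r'}^\top}{\sqrt{\nu_{rr}\nu_{r'r'}}},\qquad
G_r=I+\hat q_r\tS_{rr},\qquad
\gamma_{rr'}=\frac{\alpha\tr\big[G_r^{-1}\tS_{rr'}G_{r'}^{-1}\tS_{r'r}\big]}{M(\lambda_r+q_r)(\lambda_{r'}+q_{r'})},
\end{equation}
where $(q_r,\hat q_r)$ is the unique solution with $\hat q_r>0$ of
\begin{equation}\label{saddle}
\hat q_r=\frac{\alpha}{\lambda_r+q_r},\qquad q_r=\frac1M\tr\big[G_r^{-1}\tS_{rr}\big].
\end{equation}
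Define $\cE_{rr'}$ by
\begin{equation}\label{formula}
\begin{split}
(1-\gamma_{rr'})\,\cE_{rr'}={}&\gamma_{rr'}\zeta^2+\delta_{rr'}\eta_r^2+\frac1M w^{*\top}\Sigma_sw^*\\
&-\frac1M w^{*\top}\Sigma_s\Big[\frac{\hat q_r}{\nu_{rr}}A_r^\top G_r^{-1}A_r+\frac{\hat q_{r'}}{\nu_{r'r'}}A_{r'}^\top G_{r'}^{-1}A_{r'}\Big]\Sigma_sw^*\\
&+\frac{\hat q_r\hat q_{r'}}{M\sqrt{\nu_{rr}\nu_{r'r'}}}\,w^{*\top}\Sigma_sA_r^\top G_r^{-1}\tS_{rr'}G_{r'}^{-1}A_{r'}\Sigma_sw^* .
\end{split}
\end{equation}
Let $\tau\in(0,1)$ satisfy $\lambda_r/(\lambda_r+q_r)\ge\tau$ for every $r$. There is a constant $C$, depending only on $\tau$, such that for $P\ge C$ and all $r,r'$,
\begin{equation}\label{bound}
\big|\langle E_{rr'}\rangle_\cD-\cE_{rr'}\big|\le\frac{C}{\sqrt P}\sqrt{(\cE_{rr}+\zeta^2)(\cE_{r'r'}+\zeta^2)} .
\end{equation}
\end{proposition}

We deduce this from the following statement, which is proved in sections \ref{LOOSection} and \ref{OverlapSection}.

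\begin{proposition}\label{Core}
Let $z_1,\dots,z_P\sim\cN(0,I_d)$ be independent, let $W=\sum_\mu z_\mu z_\mu^\top$, and let $\tau\in(0,1)$. For $r=1,2$, let $T_r$ be a deterministic symmetric matrix with $0\preceq T_r\prec I$ and $m_r\equiv P-\tr T_r\ge\tau P$. Put
\begin{equation}\label{Udef}
U_r=\big(I-T_r+T_rW/m_r\big)^{-1},\qquad \gamma=\frac1P\tr[T_1T_2].
\end{equation}
There is a constant $C$, depending only on $\tau$, such that for $P\ge C$,
\begin{equation}
\Big\|\E\big[U_2^\top U_1\big]-\frac{I}{1-\gamma}\Big\|\le\frac C{\sqrt P}.
\end{equation}
\end{proposition}

\begin{proof}[Proof of proposition \ref{Main}]
Eq.\ \eqref{saddle} says that $\lambda_r\hat q_r+M^{-1}\tr[I-G_r^{-1}]=\alpha$. The left side increases continuously from $0$ to $\infty$ with $\hat q_r$, so there is exactly one positive solution.

Generate each example, noises included, from one vector $z\sim\cN(0,I_d)$ with four blocks of sizes $M,M,1,k$. With $e_r$ the $r$th basis vector of $\R^k$, set
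\[
F_r=\frac{1}{\sqrt{\nu_{rr}}}A_r\big[\,\Sigma_s^{1/2}\ \ \Sigma_0^{1/2}\ \ 0\ \ 0\,\big]\in\R^{N_r\times d},\qquad
\theta_r=\Big(\frac{\Sigma_s^{1/2}w^*}{\sqrt M},\ 0,\ \zeta,\ -\eta_re_r\Big)\in\R^d,
\]
so that $A_r(\psi+\sigma)/\sqrt{\nu_{rr}}=F_rz$ and $y-\xi_r=\theta_r^\top z$. Let $h_r=\theta_r-F_r^\top\hat w_r/\sqrt M$. Then \eqref{Err} and the normal equation of \eqref{ridge} read
\begin{equation}\label{normal}
E_{rr'}+\zeta^2=h_r^\top h_{r'},\qquad \lambda_r\hat w_r=F_rWh_r/\sqrt M .
\end{equation}
Now define
\[
K_r=\hat q_rF_r^\top F_r,\qquad T_r=K_r(I+K_r)^{-1}=\hat q_rF_r^\top G_r^{-1}F_r,\qquad v_r=(I-T_r)\theta_r .
\]
Since $F_rF_{r'}^\top=\tS_{rr'}$, eq.\ \eqref{saddle} gives $\tr T_r=M\hat q_rq_r$ and
\[
m_r=P-\tr T_r=M\lambda_r\hat q_r=\frac{\lambda_rP}{\lambda_r+q_r}\ge\tau P,\qquad \frac1P\tr[T_rT_{r'}]=\gamma_{rr'} .
\]
The normal equation therefore gives $h_r+K_rWh_r/m_r=\theta_r$. Multiplying by $I-T_r=(I+K_r)^{-1}$, we get $h_r=U_rv_r$. Proposition \ref{Core}, applied to $T_r$ and $T_{r'}$ (which may be equal), yields
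\begin{equation}\label{short}
\Big|\langle E_{rr'}\rangle_\cD+\zeta^2-\frac{v_r^\top v_{r'}}{1-\gamma_{rr'}}\Big|\le\frac{C}{\sqrt P}|v_r||v_{r'}| .
\end{equation}
Finally, expand $v_r^\top v_{r'}=\theta_r^\top(I-T_r-T_{r'}+T_rT_{r'})\theta_{r'}$ using
\[
\theta_r^\top\theta_{r'}=\frac{w^{*\top}\Sigma_sw^*}M+\zeta^2+\delta_{rr'}\eta_r^2,\qquad
F_r\theta_r=F_r\theta_{r'}=\frac{A_r\Sigma_sw^*}{\sqrt{\nu_{rr}M}} .
\]
The result is the right side of \eqref{formula} with $\zeta^2$ in place of $\gamma_{rr'}\zeta^2$. Thus $v_r^\top v_{r'}=(1-\gamma_{rr'})(\cE_{rr'}+\zeta^2)$. In particular $|v_r|^2\le\cE_{rr}+\zeta^2$, and \eqref{short} gives \eqref{bound}.
\end{proof}

\begin{remark}
Proposition 1 of \cite{RP} is formula \eqref{formula} in the limit $M\to\infty$ with $\alpha$, $\nu_{rr}$ and $\lambda_r$ fixed. Its standing assumption \cite[Remark 1]{RP} is that the traces and contractions involved have finite limits. Then $q_r$ is bounded, so one $\tau$ serves for all $M$. Also $\gamma_{rr}\le1-\tau$, so $\cE_{rr}$ is bounded and the right side of \eqref{bound} tends to zero. Proposition \ref{Main} thus contains that result in full.
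\end{remark}

\begin{remark}
The covariances may be singular or have arbitrarily large eigenvalues, the masks are arbitrary matrices, and $T_r$ and $T_{r'}$ need not commute. Appendix \ref{Ridgeless} shows that \eqref{bound} also holds as $\lambda_r\to0$, provided each $\gamma_{rr}$ stays away from $1$, where the formula is singular.
\end{remark}

\subsection{Equicorrelated Data}

In the equicorrelated model of \cite{RP}, $\Sigma_s=s[(1-c)I+c\mathbf 1\mathbf 1^\top]$, $\Sigma_0=\omega^2I$, and each $A_r$ selects $N_r$ distinct coordinates. The target is $w^*=\sqrt{1-\rho^2}\,\mathbb P_\perp w_0^*+\rho\mathbf 1$, where $w_0^*\sim\cN(0,I_M)$ and $\mathbb P_\perp$ projects onto $\mathbf 1^\perp$. If $c>0$, then $\|\Sigma_s\|$ grows like $M$. If also $\rho\neq0$, so do the individual terms of \eqref{formula}.

Proposition \ref{Main} still applies with a fixed $\tau$, because $q_r\le M^{-1}\tr\tS_{rr}=s+\omega^2$. To bound the error, note that
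\[
|v_r|^2\le\theta_r^\top(I+K_r)^{-1}\theta_r=\min_u\Big\{|\theta_r-F_r^\top u|^2+|u|^2/\hat q_r\Big\},
\]
and take $u=\rho\mathbf 1/\sqrt{N_r}$. The vector $w^*-\rho A_r^\top\mathbf 1/\nu_{rr}$ is orthogonal to $\mathbf 1$ and has mean squared norm at most $M/\nu_{rr}$. Hence
\[
\langle|v_r|^2\rangle_{w_0^*}\le\frac{s+\omega^2}{\nu_{rr}}+\zeta^2+\eta_r^2+\frac{\lambda_r+s+\omega^2}{\alpha}.
\]
By \eqref{short}, the formula averaged over $w_0^*$ is correct up to an error of order $M^{-1/2}$.

\section{Leaving out one example determines the quadratic forms}\label{LOOSection}

In this section we work with one matrix $T$ as in proposition \ref{Core}, and drop the index $r$. Since $T^2\preceq T$,
\begin{equation}\label{df2}
\tr T^2\le(1-\tau)P .
\end{equation}
For a random scalar or vector $X$, we write $X=\cO(a)$ if for every $p\ge1$ there is a $C=C(p,\tau)$ with $(\E|X|^p)^{1/p}\le Ca$ whenever $P\ge C$. Such bounds can be added by Minkowski's inequality and multiplied by H\"older's inequality, with no need for independence.

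We use three standard facts about standard Gaussian vectors $z$ and matrices $Y$.
\begin{enumerate}[label=(G\arabic*),itemsep=2pt]
\item For a fixed square $B$, $\E|z^\top Bz-\tr B|^p\le C_p\|B\|_F^p$ \cite[Lemma B.26]{BS}. So if $B$ is independent of $z$ and $\|B\|_F=\cO(a)$, then $z^\top Bz=\tr B+\cO(a)$. Applying this to $B^\top B$ gives $Bz=\cO(a)$, also for rectangular $B$.
\item If $Y$ has at most $P$ rows and $B$ is fixed, then $\Pr\{\|YB\|>\|B\|_F+(\sqrt P+t)\|B\|\}\le e^{-t^2/2}$ for $t>0$ \cite[Propositions 10.1 and 10.3]{HMT}.
\item If $Y$ is $a\times b$ with $a\ge b\ge2$, its least singular value satisfies $\Pr\{s_{\min}^{-1}\ge te\sqrt a/(a-b+1)\}\le t^{-(a-b+1)}$ for $t>0$ (\cite{CD}; see \cite[Proposition A.3]{HMT}). So $s_{\min}^{-1}=\cO(P^{-1/2})$ whenever $b+\tau P/4\le a\le2P$. The case $b=1$ follows by appending a column.
\end{enumerate}

\subsection{The Identity}

Let $K=T(I-T)^{-1}$. Then $U=(I+KW/m)^{-1}(I-T)^{-1}$, which exists because $KW$ has nonnegative eigenvalues. The matrix
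\begin{equation}\label{Sdef}
S\equiv UT=K^{1/2}\big(I+K^{1/2}WK^{1/2}/m\big)^{-1}K^{1/2}
\end{equation}
is symmetric, with $0\preceq S\preceq K$. Define $U_\mu$ and $S_\mu$ in the same way from $W-z_\mu z_\mu^\top$, keeping $T$ and $m$ unchanged. They are independent of $z_\mu$. Let $D_\mu=m+z_\mu^\top S_\mu z_\mu$. Since $D_\mu\ge m\ge\tau P$,
\begin{equation}\label{Dinv}
1/D_\mu=\cO(1/P).
\end{equation}
The Sherman--Morrison formula gives
\begin{equation}\label{SM}
U=U_\mu-\frac{S_\mu z_\mu z_\mu^\top U_\mu}{D_\mu},\qquad\text{and hence}\qquad \frac{z_\mu^\top U}{m}=\frac{z_\mu^\top U_\mu}{D_\mu}.
\end{equation}
Substituting the second relation into $(I-T)U+TWU/m=I$, we obtain the identity on which the proof rests:
\begin{equation}\label{key}
\boxed{\ U=I+TU-\sum_{\mu=1}^P\frac{Tz_\mu z_\mu^\top U_\mu}{D_\mu}\ }
\end{equation}

\subsection{Orders of Magnitude}

\begin{lemma}\label{Size}
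We have $\|S\|=\cO(1)$, $\|S\|_F=\cO(\sqrt P)$, and $Uv=\cO(1)$ for every fixed unit vector $v$. The same bounds hold for $S_\mu$ and $U_\mu$.
\end{lemma}

For fixed ridge and bounded spectra, the first bound is just $S\preceq K$. The first paragraph of the proof, the only place in the main text where (G2) and (G3) are used, is there to handle unbounded spectra.

\begin{proof}
Let $Z$ be the matrix whose rows are the $P$ or $P-1$ examples in use. The proof is the same in both cases. Let $\Pi$ project onto the eigenvectors of $T$ whose eigenvalues satisfy $t^2>1-\tau/2$. By \eqref{df2}, its rank is at most $(1-\tau/2)P$. By (G3), the least singular value $s_\Pi$ of $Z$ on the range of $\Pi$ satisfies $s_\Pi^{-1}=\cO(P^{-1/2})$ (set $s_\Pi=\infty$ if $\Pi=0$). The other eigenvalues of $T$ have $1-t\ge\tau/4$, so $L=(I-\Pi)K^{1/2}$ satisfies $L^2\preceq4T/\tau$. Hence $\|L\|=\cO(1)$ and $\|L\|_F=\cO(\sqrt P)$, and $\|ZL\|=\cO(\sqrt P)$ by (G2). For any matrix $J$ with $d$ rows, the splitting $K^{1/2}J=LJ+\Pi K^{1/2}J$ gives
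\begin{equation}\label{split}
\|K^{1/2}J\|\le\|L\|\|J\|+s_\Pi^{-1}\big(\|ZK^{1/2}J\|+\|ZL\|\|J\|\big).
\end{equation}

Take $J=(I+K^{1/2}Z^\top ZK^{1/2}/m)^{-1/2}$, so that $S=(K^{1/2}J)(K^{1/2}J)^\top$. Here $\|J\|\le1$ and $\|ZK^{1/2}J\|\le\sqrt m\le\sqrt P$. So \eqref{split} gives $\|S\|=\cO(1)$, and then
\begin{equation}\label{SZ}
\|SZ^\top\|/m\le\sqrt{\|S\|/m}=\cO(P^{-1/2}).
\end{equation}
By \eqref{Udef}, $Uv=v+Sv-(SZ^\top/m)Zv$. This is $\cO(1)$ because $Zv=\cO(\sqrt P)$. Applying this bound to each column of $T$ gives $\|S\|_F^2=\sum_i|UTe_i|^2=\cO(\tr T^2)=\cO(P)$.
\end{proof}

\subsection{The Trace of the Identity}

\begin{lemma}\label{Forms}
For every fixed $B$ with $\|B\|\le1$, we have $z_\mu^\top S_\mu Bz_\mu=\tr[TB]+\cO(\sqrt P)$. In particular, $D_\mu=P+\cO(\sqrt P)$.
\end{lemma}

\begin{proof}
By \eqref{SM}, (G1) and lemma \ref{Size}, $|\tr[(S_\mu-S)B]|\le|S_\mu z_\mu|^2/D_\mu=\cO(1)$. So (G1) gives
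\begin{equation}\label{qf}
z_\mu^\top S_\mu Bz_\mu=\tr[SB]+\cO(\sqrt P),
\end{equation}
and it remains to compare $\tr[SB]$ with $\tr[TB]$. Let $\Delta=1-\sum_\mu1/D_\mu$. Multiply \eqref{key} on the right by $TB$, take the trace, and apply \eqref{qf} with $BT$ in place of $B$. In view of \eqref{Dinv},
\begin{equation}\label{trace}
\tr[SB]-\tr[TB]=\Delta\tr[SBT]+\cO(\sqrt P).
\end{equation}
Next, insert $D_\mu=m+\tr S+\cO(\sqrt P)$ in the numerators of $m+\tr T=P=\sum_\mu D_\mu/D_\mu$. This gives
\begin{equation}\label{count}
\tr S-\tr T=\Delta\,(m+\tr S)+\cO(\sqrt P).
\end{equation}
Subtracting \eqref{trace} with $B=I$ from \eqref{count}, we find $\Delta\,\big(m+\tr[S(I-T)]\big)=\cO(\sqrt P)$. Both $S$ and $I-T$ are positive semidefinite, so
\begin{equation}\label{stable}
m+\tr[S(I-T)]\ge m\ge\tau P .
\end{equation}
Hence $\Delta=\cO(P^{-1/2})$. Since $|\tr[SBT]|\le\|S\|_F\|T\|_F=\cO(P)$, the right side of \eqref{trace} is $\cO(\sqrt P)$.
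\end{proof}

\section{The overlap of two readouts solves a linear equation}\label{OverlapSection}

\begin{proof}[Proof of proposition \ref{Core}]
Fix unit vectors $v_1,v_2$ and let $h_r=U_rv_r$. Write $z=z_P$, and let $U_r'$, $S_r'$, $D_r'$ be the quantities $U_\mu$, $S_\mu$, $D_\mu$ of readout $r$ at $\mu=P$. The vectors $h_r'=U_r'v_r$ are independent of $z$. By lemma \ref{Size} and (G1), $h_r$, $h_r'$ and $z^\top h_r'$ are $\cO(1)$, and $S_r'z=\cO(\sqrt P)$. So \eqref{SM} gives
\begin{equation}\label{update}
h_r=h_r'-\frac{z^\top h_r'}{D_r'}\,S_r'z=h_r'+\cO(P^{-1/2}).
\end{equation}
Multiply \eqref{key} for readout $1$ by $h_2^\top$ on the left and $v_1$ on the right. The $P$ summands have the same distribution, so
\begin{equation}\label{sandwich}
\E[h_2^\top h_1]=\E[h_2^\top v_1]+\E[h_2^\top T_1h_1]-\E\Big[\frac P{D_1'}\,(h_2^\top T_1z)(z^\top h_1')\Big].
\end{equation}
By lemma \ref{Forms} and \eqref{Dinv}, $P/D_1'=1+\cO(P^{-1/2})$ and $z^\top S_2'T_1z/D_2'=\gamma+\cO(P^{-1/2})$. The first equality in \eqref{update} then gives
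\[
h_2^\top T_1z=h_2'^\top T_1z-\frac{z^\top S_2'T_1z}{D_2'}\,h_2'^\top z=h_2'^\top(T_1-\gamma I)z+\cO(P^{-1/2}),
\]
where the leading term is $\cO(1)$ by (G1). Up to $\cO(P^{-1/2})$, the last expectation in \eqref{sandwich} is therefore
\[
\E\big[h_2'^\top(T_1-\gamma I)zz^\top h_1'\big]=\E\big[h_2'^\top(T_1-\gamma I)h_1'\big]=\E\big[h_2^\top(T_1-\gamma I)h_1\big]+\cO(P^{-1/2}),
\]
by independence and \eqref{update}. The terms containing $T_1$ cancel in \eqref{sandwich}, leaving
\[
(1-\gamma)\,\E[h_2^\top h_1]=\E[h_2^\top v_1]+\cO(P^{-1/2}).
\]
As the unit vectors $v_1,v_2$ were arbitrary,
\begin{equation}\label{closed}
\big\|(1-\gamma)\,\E[U_2^\top U_1]-\E[U_2^\top]\big\|=\cO(P^{-1/2}).
\end{equation}
The choice $T_2=0$ is allowed, and it has $U_2=I$ and $\gamma=0$. So \eqref{closed} shows that $\|\E U_1-I\|=\cO(P^{-1/2})$ for every admissible $T_1$. The same bound therefore holds for $\E U_2$, for every admissible $T_2$. Insert it in \eqref{closed} and divide by $1-\gamma$, which is at least $\tau$ by \eqref{df2} and the Cauchy--Schwarz inequality.
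\end{proof}

\begin{remark}
The concentration over datasets anticipated in \cite{RP} follows as well. Since $\|S_r'\|=\cO(1)$, (G1) shows that $h_2'^\top S_1'z$ and $h_1'^\top S_2'z$ are $\cO(1)$. So \eqref{update} gives $h_2^\top h_1-h_2'^\top h_1'=\cO(1/P)$. The Efron--Stein inequality bounds $\Var(h_2^\top h_1)$ by $P$ times the second moment of this difference. Hence $\Var_\cD(E_{rr'})\le C(\cE_{rr}+\zeta^2)(\cE_{r'r'}+\zeta^2)/P$.
\end{remark}

\section{Conclusion}

We have proved the learning-curve formula of Ruben and Pehlevan with no bound on the covariance spectra and with a finite-sample rate. The proof also shows where the formula comes from. Readout $r$ has a mean error vector close to $v_r$. Each training example moves two readouts together, and its contribution to their overlap is about $\gamma_{rr'}/P$ times the overlap itself. Summing over the examples gives a linear equation, whose solution is $v_r^\top v_{r'}/(1-\gamma_{rr'})$.

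Beyond the isotropy of $z$, Gaussianity entered only through (G1)--(G3). For other distributions, the main thing to replace when the spectrum is unbounded is the least singular value bound (G3).

\appendix

\section{The Ridgeless Limit}\label{Ridgeless}

The ridgeless curves of \cite{RP} are obtained by letting $\lambda_r\to0$ in \eqref{formula}. Here we show that they describe the minimum-norm least-squares estimator.

\begin{proposition}
Proposition \ref{Main} remains true if the hypothesis $\lambda_r/(\lambda_r+q_r)\ge\tau$ is weakened to $\gamma_{rr}\le1-\tau$. In this form it also holds when some or all $\lambda_r$ are zero, with $\hat w_r$, $\gamma_{rr'}$ and $\cE_{rr'}$ defined by their limits as $\lambda_r\downarrow0$.
\end{proposition}

\begin{proof}
First let all $\lambda_r>0$. We now know only that $m>0$ and that \eqref{df2} holds. Apart from \eqref{df2}, the bound $m\ge\tau P$ was used only in \eqref{Dinv}, \eqref{SZ} and \eqref{stable}, so it suffices to recover the conclusions of those three displays.

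Let $Z$ have $n\in\{P-1,P\}$ rows as in lemma \ref{Size}, and put $\Gamma=mI+ZKZ^\top$. We claim that
\begin{equation}\label{gram}
\|\Gamma^{-1}\|=\cO(1/P).
\end{equation}
This is clear if $m\ge\tau P/4$. Otherwise, $Q=2T-T^2$ satisfies $0\preceq Q\preceq I$, $Q\preceq2K$ and
\[
\tr Q\ge2(P-m)-(1-\tau)P\ge\ell\equiv\lfloor(1+\tau/2)P\rfloor .
\]
Scale $Q$ down so that its trace is $\ell$. The vertices of the polytope $\{t\in[0,1]^d:\sum_it_i=\ell\}$ have entries in $\{0,1\}$, so $Q=\sum_jp_j\Pi_j$ is a convex combination of fixed orthogonal projections of rank $\ell$. The map $X\mapsto\|X^{-1}\|$ is convex and decreasing on positive definite matrices. Hence
\[
\|\Gamma^{-1}\|\le2\sum_jp_j\|(Z\Pi_jZ^\top)^{-1}\| .
\]
Each norm on the right is $s_{\min}^{-2}$ for an $\ell\times n$ standard Gaussian matrix, so (G3) proves \eqref{gram}.

\emph{Eq.\ \eqref{SZ}.} By \eqref{Sdef}, $SZ^\top/m=KZ^\top\Gamma^{-1}=K^{1/2}J$ with $J=K^{1/2}Z^\top\Gamma^{-1}$. Here $J^\top J\preceq\Gamma^{-1}$, and $ZK^{1/2}J=I-m\Gamma^{-1}$ has norm at most $1$. So \eqref{split} and \eqref{gram} give $\|SZ^\top\|/m=\cO(P^{-1/2})$.

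\emph{Eq.\ \eqref{Dinv}.} Take $n=P$. By \eqref{SM}, the $\mu$th diagonal entry of $ZSZ^\top/m=I-m\Gamma^{-1}$ is $1-m/D_\mu$. Thus $1/D_\mu=(\Gamma^{-1})_{\mu\mu}=\cO(1/P)$.

\emph{Eq.\ \eqref{stable}.} The Woodbury formula gives $K-S=KZ^\top\Gamma^{-1}ZK$. Therefore
\[
R\equiv(I-T)^{1/2}(K-S)(I-T)^{1/2}=T-(I-T)^{1/2}S(I-T)^{1/2}
\]
has rank at most $P$ and satisfies $0\preceq R\preceq T$. So $\tr R\le\sqrt{P\tr R^2}\le\sqrt{P\tr T^2}\le(1-\tau/2)P$. It follows that $m+\tr[S(I-T)]=P-\tr R\ge\tau P/2$, which suffices in lemma \ref{Forms}.

Finally, let $\lambda_r\downarrow0$ at fixed $M$ and $P$. Then $\hat q_r$ increases, so $T_r$ increases to a limit, and $v_r$ and $\gamma_{rr'}$ converge. If the limit of $\gamma_{rr}$ is at most $1-\tau$, then so is $\gamma_{rr}$ for every $\lambda_r>0$. Hence $\cE_{rr'}$ converges, and \eqref{bound} holds along the way with one constant. The weights $\hat w_r$ converge to the minimum-norm least-squares solution, and by lemma \ref{Size} the vectors $h_r=U_rv_r$ stay bounded in $L^4$. So $E_{rr'}=h_r^\top h_{r'}-\zeta^2$ is uniformly integrable, and \eqref{bound} passes to the limit.
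\end{proof}

\end{document}
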